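# A Short Proof of the Existence of Local Saddle Points for a Generalized Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang, and Zhou proved that, for a twice continuously differentiable program with equality and inequality constraints, a KKT point satisfying the weak second-order sufficient conditions is a local saddle point of a generalized augmented Lagrangian for all large penalty parameters. Their augmenting function is smooth, increases away from zero in each coordinate, and has a positive definite Hessian at the origin. We give a short, self-contained proof of this theorem. The infimum defining the augmented Lagrangian is never evaluated or expanded, and the argument reduces to a single inequality with three nonnegative terms.

## 1. Introduction

We study the program

$$
\begin{aligned}
\min\quad & f(x),\\
\text{s.t.}\quad & g_i(x)\le 0,\quad i=1,\dots,m,\\
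& h_j(x)=0,\quad j=1,\dots,l,\\
& x\in X,
\end{aligned}\tag{P}
$$

with twice continuously differentiable $f,g_i,h_j:\mathbb R^n\to\mathbb R$ and a nonempty closed set $X\subseteq\mathbb R^n$. Its ordinary Lagrangian is

$$
L(x,\lambda,\mu)=f(x)+\sum_{i=1}^m\lambda_i g_i(x)+\sum_{j=1}^l\mu_jh_j(x),\qquad \lambda\in\mathbb R^m_+,\ \mu\in\mathbb R^l. \tag{1.1}
$$

Without convexity, $L$ may have no saddle point, even locally. Hestenes [1] and Powell [2] added a quadratic penalty to $L$, and Rockafellar [3] developed the resulting duality theory for inequality constraints. For this quadratic augmented Lagrangian, positivity of the Hessian of $L$ on the critical cone yields a local saddle point; see [3] and [4, Theorem 7.4]. Extensions based on second subderivatives appear in [5, Theorem 8.4] and [6, Theorem 4.1].

Rockafellar and Wets [7] replaced the quadratic by a general augmenting function $\sigma$, and Sun, Li, and McKinnon [8] studied saddle points for a class of such functions. Liu, Tang, and Yang [9] obtained local saddle points for inequality constrained problems under the weak second-order sufficient conditions. Zhao, Zhang, and Zhou [10, Theorem 3.3] did so for (P). A unified theory for cone constraints is given by Dolgopolik [11].

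For a general $\sigma$, the augmented Lagrangian is an infimum with no closed formula. The proof in [10] locates the minimizer through two varying index sets and three cases, and then expands $\sigma$ at that minimizer. The proof in [6], for quadratic $\sigma$, computes a second-order epi-derivative and then applies theorems on epi-convergence. We show that no such computation is needed. If the saddle point inequality fails, some point admissible in the infimum witnesses the failure, and any such witness is good enough to produce a contradiction.

The theorem belongs to [10]; only the shorter proof is offered as new, and its ingredients are classical. Passing to a limit of normalized directions is the standard proof of second-order sufficiency (see McCormick [12]), and it is also used in [10]. Slack variables are the traditional way to derive the augmented Lagrangian [3, 13]. The link between saddle points and lower bounds for the perturbed problem is found in [3, 7, 14].

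Section 2 fixes the terminology. Section 3 proves the theorem and its converse, and ends with an example on the role of $\sigma$.

## 2. Notation and Definitions

Norms are Euclidean and vector inequalities are componentwise. We write

$$
G(x)=(g_1(x),\dots,g_m(x))^T,\qquad H(x)=(h_1(x),\dots,h_l(x))^T,
$$

and $N(x^*,\delta)=\{x\in\mathbb R^n:\|x-x^*\|\le\delta\}$.

**Definition 2.1.** A triple $(x^*,\lambda^*,\mu^*)\in X\times\mathbb R^m_+\times\mathbb R^l$ is a *local saddle point* of a function $L_r$ if, for some $\delta>0$,

$$
L_r(x^*,\lambda,\mu)\le L_r(x^*,\lambda^*,\mu^*)\le L_r(x,\lambda^*,\mu^*) \tag{2.1}
$$

for all $x\in X\cap N(x^*,\delta)$, $\lambda\in\mathbb R^m_+$, and $\mu\in\mathbb R^l$.

**Definition 2.2.** A feasible point $x^*$ satisfies the *weak second-order sufficient conditions* with multipliers $(\lambda^*,\mu^*)\in\mathbb R^m_+\times\mathbb R^l$ if the following hold.

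(1) $\nabla_xL(x^*,\lambda^*,\mu^*)=0$, and $\lambda_i^*g_i(x^*)=0$ for every $i$.

(2) $d^T\nabla^2_{xx}L(x^*,\lambda^*,\mu^*)d>0$ for every $d$ in

$$
M(x^*)=\left\{d\ne0:\ 
\begin{aligned}
&\nabla h_j(x^*)^Td=0, && j=1,\dots,l,\\
&\nabla g_i(x^*)^Td=0, && i\in J(x^*),\\
&\nabla g_i(x^*)^Td\le0, && i\in I(x^*)\setminus J(x^*)
\end{aligned}\right\},
$$

where $I(x^*)=\{i:g_i(x^*)=0\}$ and $J(x^*)=\{i\in I(x^*):\lambda_i^*>0\}$.

## 3. Existence of Local Saddle Points

For $r>0$ and $\lambda\ge 0$, the augmented Lagrangian of [10] is

$$
L_r(x,\lambda,\mu)=f(x)+\mu^TH(x)+\frac r2\|H(x)\|^2+\inf_{u+G(x)\le0}\{-\lambda^Tu+r\sigma(u)\}. \tag{3.1}
$$

The assumptions made there on $\sigma:\mathbb R^m\to\mathbb R$ are as follows.

- (A1) $\sigma$ vanishes at $0$ and is positive elsewhere.
- (A2) As a function of any one coordinate $u_i$, $\sigma$ is nonincreasing for $u_i<0$ and nondecreasing for $u_i\ge0$.
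- (A3) $\sigma$ is of class $C^1$, with $\nabla\sigma(0)=0$.
- (A4) $\sigma$ is of class $C^2$ near $0$, and $\nabla^2\sigma(0)$ is positive definite.

These allow $\|u\|^2$ and $e^{\|u\|^2}-1$, as well as bounded nonconvex functions such as $1-e^{-\|u\|^2}$.

Introducing the slack $s=-G(x)-u$ turns (3.1) into

$$
L_r(x,\lambda,\mu)=L(x,\lambda,\mu)+\inf_{\substack{G(x)+u+s=0\\ s\ge0}}\Big\{\lambda^Ts+\frac r2\|H(x)\|^2+r\sigma(u)\Big\}. \tag{3.2}
$$

*All three terms in braces are nonnegative.* The only other fact we need is a lower bound for $\sigma$.

**Lemma 3.1.** *Under (A1)–(A4), there are $c,\varepsilon>0$ such that*

$$
\sigma(u)\ge c\min\{\|u\|^2,\varepsilon^2\}\qquad\text{for all }u\in\mathbb R^m. \tag{3.3}
$$

*Proof.* By (A1), (A3), (A4), and Taylor's formula, there are $c,\varepsilon>0$ with $\sigma(u)\ge c\|u\|^2$ for $\|u\|\le\varepsilon$. If $\|u\|>\varepsilon$, applying (A2) one coordinate at a time gives $\sigma(u)\ge\sigma(\varepsilon u/\|u\|)\ge c\varepsilon^2$. □

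**Theorem 3.2.** *Assume (A1)–(A4), and let the feasible point $x^*$ satisfy the weak second-order sufficient conditions with multipliers $(\lambda^*,\mu^*)$. Then there are $r_0,\delta>0$ such that*

$$
L_r(x^*,\lambda,\mu)\le f(x^*)\le L_r(x,\lambda^*,\mu^*) \tag{3.4}
$$

*for all $r\ge r_0$, $x\in N(x^*,\delta)$, $\lambda\in\mathbb R^m_+$, and $\mu\in\mathbb R^l$.*

Taking $(x,\lambda,\mu)=(x^*,\lambda^*,\mu^*)$ in (3.4) gives $L_r(x^*,\lambda^*,\mu^*)=f(x^*)$. Hence (2.1) holds for every $r\ge r_0$ with the same $\delta$, which is the assertion of [10, Theorem 3.3].

*Proof.* The left inequality follows by taking $u=0$ in (3.1).

For the right inequality, put $\ell=L(\cdot,\lambda^*,\mu^*)$, so that $\ell(x^*)=f(x^*)$ and $\nabla\ell(x^*)=0$. If no $r_0,\delta$ work, then (3.2) provides $r_k\to\infty$, $x^k\to x^*$, $u^k$, and $s^k\ge0$ with $G(x^k)+u^k+s^k=0$ and

$$
0\le(\lambda^*)^Ts^k+\frac{r_k}2\|H(x^k)\|^2+r_k\sigma(u^k)<\ell(x^*)-\ell(x^k). \tag{3.5}
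$$

In particular $t_k=\|x^k-x^*\|>0$, and along a subsequence $(x^k-x^*)/t_k$ tends to a unit vector $d$. By Taylor's formula, the right side of (3.5) equals

$$
-\tfrac12t_k^2\,d^T\nabla^2\ell(x^*)d+o(t_k^2).
$$

Thus $d^T\nabla^2\ell(x^*)d\le0$, and each of the three nonnegative terms in (3.5) is $O(t_k^2)$. Since $r_k\to\infty$, we get

$$
s_i^k=O(t_k^2)\ \ (i\in J(x^*)),\qquad H(x^k)=o(t_k),\qquad u^k=o(t_k),
$$

where the last estimate follows from $\sigma(u^k)=o(t_k^2)$ and (3.3). Therefore, for every $j$ and every $i\in I(x^*)$,

$$
\nabla h_j(x^*)^Td=\lim_{k\to\infty}\frac{h_j(x^k)}{t_k}=0,\qquad
\nabla g_i(x^*)^Td=\lim_{k\to\infty}\frac{g_i(x^k)}{t_k}=-\lim_{k\to\infty}\frac{s_i^k}{t_k}\le0,
$$

with equality in the last relation when $i\in J(x^*)$. So $d\in M(x^*)$, and $d^T\nabla^2\ell(x^*)d\le0$ contradicts Definition 2.2. □

**Remark 3.3.** The argument gives somewhat more than is stated in [10].

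(a) Local optimality of $x^*$ is not assumed, and $x$ need not lie in $X$.

(b) Only $\sigma(0)=0$ and (3.3) are used. The theorem therefore holds for every real-valued $\sigma$ with these two properties, even a discontinuous one.

(c) For suitable $r_0,\delta,\gamma>0$, one has $L_r(x,\lambda^*,\mu^*)\ge f(x^*)+\gamma\|x-x^*\|^2$ for $r\ge r_0$ and $x\in N(x^*,\delta)$. Indeed, failure for every $(r_0,\delta,\gamma)=(k,1/k,1/k)$ gives (3.5) with $t_k^2/k$ added on the right. This still forces $t_k>0$, and the extra term is absorbed in $o(t_k^2)$. For quadratic $\sigma$, such growth is known [5, 6].

Formula (3.2) also yields the converse, [10, Theorem 3.4].

**Theorem 3.4.** *Assume (A1). If $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $L_r$ for some $r>0$, then $x^*$ is a local optimal solution of (P).*

*Proof.* By (3.2) and (2.1),

$$
L(x^*,\lambda,\mu)\le L_r(x^*,\lambda,\mu)\le L_r(x^*,\lambda^*,\mu^*)<\infty
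$$

for all $\lambda\ge0$ and all $\mu$. The left side is affine in $(\lambda,\mu)$, so its boundedness from above forces $G(x^*)\le0$ and $H(x^*)=0$. Choosing $(\lambda,\mu)=(0,0)$, we obtain for every feasible $x\in N(x^*,\delta)$

$$
f(x^*)\le L_r(x^*,\lambda^*,\mu^*)\le L_r(x,\lambda^*,\mu^*)\le f(x),
$$

where the last step takes $u=0$ in (3.1). □

Finally, the quadratic lower bound near the origin in (3.3) cannot be weakened. The same obstruction is noted for $\sigma(u)=\|u\|^{\beta}$, $\beta>2$, in [15, Example 2].

**Example 3.5.** Let $\sigma$ satisfy (A1). With $X=\mathbb R^m$ and no equality constraints, consider

$$
\min\ -\sum_{i=1}^m x_i-\|x\|^2\qquad\text{s.t.}\quad x_i\le0,\quad i=1,\dots,m.
$$

At $x^*=0$ with $\lambda^*=(1,\dots,1)^T$, the KKT conditions hold and $M(x^*)$ is empty, so Definition 2.2 is satisfied. Here $L(x,\lambda^*)=-\|x\|^2$. Formula (3.2) gives $L_r(0,\lambda^*)=0$ and, on taking $s=0$,

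$$
L_r(x,\lambda^*)\le-\|x\|^2+r\sigma(-x).
$$

Hence $(0,\lambda^*)$ can be a local saddle point of $L_r$ only if $\sigma(u)\ge\|u\|^2/r$ for all small $u$.
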